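# On the Undecidability of Optimal Detection Rates for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller must identify which of finitely many fully observed Markov decision processes (MDPs) generates a single history. We ask for the best exponential rate at which its probability of error can decay. With three candidate MDPs and a known horizon, we prove that it is undecidable whether this rate reaches a fixed integer threshold. The same holds for the best decay rate of the Bhattacharyya coefficients, which for two MDPs with a common transition structure is given by a spectral radius. With four candidates, the threshold problem is undecidable when one policy must serve all horizons, and no algorithm can synthesize a rate-optimal policy of this kind, even if one is promised to exist. These results hold for communicating MDPs with a common transition structure in which every policy achieves asymptotically perfect detection. We also construct explicit families, with 22 and 18 states, on which the optimal rates have no finite-letter formula.

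## I. Introduction

*Problem description and motivation.* Duan, Savas, Yan, Xu and Topcu [1] study asymptotically perfect detection (APD) for a multi-model MDP (MMDP), a finite set of candidate MDPs with common states and actions. A policy achieves APD if the probability of misidentifying the true model tends to zero. For two candidates, they decide in polynomial time whether such a policy exists. They also show that, under a stationary policy achieving APD, the Bhattacharyya coefficient (BC) is at most $c\lambda^t$ for some $\lambda<1$ [1, Lemma 4]. Their experiments show similar decay for more candidates.

The value of $\lambda$ determines how long one must observe. A natural improvement of [1] would therefore be a formula for the best rate, or an algorithm that returns a policy attaining it. We show that both improvements fail for a small fixed number of candidates. They fail already in the base case of [1, Sec. IV-B], where no transition excludes a candidate.

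*Literature review.* Three lines of work are relevant.

**Error exponents:** Without control, the optimal exponent for independent samples is the smallest pairwise Chernoff information [2], [3]. Exponents for irreducible Markov chains are also classical [4]. For controlled memoryless observations and two hypotheses, repeating one action is optimal [5], [6]. For more hypotheses, Nitinawarat, Atia and Veeravalli [6] show that feedback can help, give upper and lower bounds, and leave the exact exponent open already for three. In best-arm identification, the minimax exponent is expressed as a limit over a growing number of batches [7]. We prove that the three-hypothesis problem has no finite-letter solution once the observations are the states of an MDP.

**Multi-model MDPs:** Almost-sure and limit-sure reachability and parity problems for MMDPs are decidable, in polynomial time for a fixed number of models [8]–[10]. These results do not address rates of convergence.

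**Undecidability:** Uncomputability and the absence of finite-letter formulas have been studied for the capacity of channels with memory [11]–[13]. Our reduction is closer to those for multidimensional mean-payoff games [14] and weighted timed games [15], where one player simulates a counter machine and the other may challenge it. We borrow that idea, the encoding of counters as prime exponents [16], and the geometric shrinking of a simulation so that it fits in bounded time [17]. In detection, however, there is no adversary and no payoff to design. Our task is to obtain both from the likelihoods of three or four fully observed models, in a way that tolerates sublinear errors.

*Contributions.* The following results hold for *benign* MMDPs (Definition 1). These are communicating, have a common transition structure, and are detected at an exponential rate under every policy.

1. For three MDPs and a known horizon, it is undecidable whether the optimal error exponent reaches a threshold. The transition structure and the threshold can both be fixed. The same holds for the optimal BC exponent, for which three is the smallest possible number of MDPs.
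2. For four MDPs and a single policy serving all horizons, as in [1], the threshold problem for the error exponent is also undecidable. No algorithm can output even the first action of a rate-optimal policy.
3. None of these three exponents has a finite-letter formula, already on explicit structures with 22 states (three MDPs) and 18 states (four MDPs).

*Organization.* Section II defines the exponents. Section III treats the BC of two MDPs. Section IV contains the reduction and the undecidability theorems, and Section V gives the explicit examples. Section VI lists what is not covered. The longer proofs are in the Appendix.

*Notation.* Logarithms have base 2. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $\sigma(r)$ for the sum of the coordinates of $r$, and $\|r\|$ for its $\ell_1$ norm. The probability simplex in $\mathbb R^3$ is $\Delta_3$. The set of nonnegative combinations of a set $\Gamma$ is $\operatorname{cone}\Gamma$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the instance but not on the policy or the horizon.

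## II. Preliminaries

### A. MMDPs

An MMDP $\mathcal M$ consists of finite MDPs $M_i=(\mathcal S,\mathcal A,\delta_i,s_{\rm init})$, $i=1,\dots,N$. Policies may be randomized and history-dependent. Under a policy $\pi$, a history $h=(s_0,a_0,\dots,s_T)$ has probability $\pi(h)p_i(h)$ in $M_i$. Here $\pi(h)$ is the product of the action probabilities, and $p_i(h)$ is the product of the transition probabilities. The *transition structure* of an MDP consists of its states, actions, initial state and transitions of positive probability.

**Definition 1** (Benign MMDP)**.** An MMDP is *benign* if

1. all its MDPs have the same transition structure;
2. every state is reachable from every other state under some policy;
3. $\sum_{s'}\sqrt{\delta_i(s'|s,a)\delta_j(s'|s,a)}\le 3/4$ for all $(s,a)$ and all $i\ne j$.

### B. Rates of detection

With a uniform prior, the maximum a posteriori rule has probability of error

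$$P_{\rm err}(T,\pi)=\frac1N\sum_h\pi(h)\Big(\sum_ip_i(h)-\max_ip_i(h)\Big),$$

where $h$ ranges over the histories of length $T$. Other positive priors change this by at most a constant factor. The largest pairwise BC is

$$B(T,\pi)=\max_{i<j}\sum_h\pi(h)\sqrt{p_i(h)p_j(h)}.$$

For any $i\neq j$, the definitions give

$$\frac1N\sum_h\pi(h)\min\{p_i(h),p_j(h)\}\le P_{\rm err}(T,\pi)\le\sum_{k<l}\sum_h\pi(h)\min\{p_k(h),p_l(h)\}\le N^2B(T,\pi).\tag{1}$$

In a benign MMDP, induction on $T$ gives $B(T,\pi)\le(3/4)^T$. Hence every policy achieves APD.

Up to any finite time, a randomized policy is a mixture of deterministic ones, and $P_{\rm err}$ is linear in the mixture. Lower bounds on finite linear combinations of error probabilities therefore need only be proved for deterministic policies.

**Definition 2** (Optimal exponents)**.**

$$E_{\rm fix}=\liminf_{T\to\infty}-\tfrac1T\log\inf_\pi P_{\rm err}(T,\pi),\qquad E_{\rm BC}=\liminf_{T\to\infty}-\tfrac1T\log\inf_\pi B(T,\pi),$$

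$$E_{\rm any}=\sup_\pi\,\liminf_{T\to\infty}-\tfrac1T\log P_{\rm err}(T,\pi).$$

A policy that attains the supremum in $E_{\rm any}$ is *rate-optimal*.

The policy may depend on $T$ in $E_{\rm fix}$ and $E_{\rm BC}$, but not in $E_{\rm any}$. By (1), $E_{\rm BC}\le E_{\rm fix}$. Our proofs for these two exponents are unchanged if $\liminf$ is replaced by $\limsup$.

### C. Problem of interest

Given a benign MMDP with rational probabilities, we wish to compare its exponents with a rational threshold and to synthesize a rate-optimal policy. We also ask whether the exponents have formulas in terms of the transition probabilities.

## III. Rates for Binary MMDPs

For two MDPs, minimizing the BC is a multiplicative control problem. The next lemma is essentially a special case of known results on entropy games [19]. We include a proof because it locates the boundary of decidability.

For a deterministic stationary policy $f$, let $Q_f$ have entries $\sqrt{\delta_1(s'|s,f(s))\delta_2(s'|s,f(s))}$, restricted to the states reachable from $s_{\rm init}$ under $f$. Let $\varrho_f$ be its spectral radius, and let $\varrho=\min_f\varrho_f$.

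**Lemma 1** (Optimal BC exponent of two MDPs)**.** *For two MDPs with the same transition structure, $E_{\rm BC}=-\log\varrho$. For rational probabilities, $E_{\rm BC}$ can thus be compared effectively with any rational number.*

*Proof.* The quantity $B(T,f)$ is the $s_{\rm init}$ entry of $(Q_f)^T\mathbf 1$, so $E_{\rm BC}\ge-\log\varrho$. For the converse, fix $0<\gamma<\varrho$ and define

$$F(v)(s)=\min\Big\{1,\ \gamma^{-1}\min_a\sum_{s'}\sqrt{\delta_1(s'|s,a)\delta_2(s'|s,a)}\,v(s')\Big\}.$$

The positive vectors $v_n=F^n(\mathbf 1)$ decrease to a fixed point $v$. Iterating $v=F(v)$ gives $B(T,\pi)\ge\gamma^Tv(s_{\rm init})$ for every $\pi$. It suffices to prove $v(s_{\rm init})>0$.

Suppose that $s_{\rm init}$ lies in $X=\{s:v(s)=0\}$. A successor outside $X$ contributes at least a fixed positive amount to the sum defining $F(v_n)$. So, for large $n$ and each $s\in X$, the value $v_{n+1}(s)$ is attained by an action $f(s)$ whose successors all lie in $X$. Then $Q_fv_n\le\gamma v_n$ on the reachable states. This gives $\varrho_f\le\gamma$, a contradiction.

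The last claim holds because $\varrho$ is an effectively given algebraic number. ∎

## IV. Rates for General MMDPs

An error exponent is governed by the most likely histories on which two models are confused. In our instances, only polynomially many histories matter under a deterministic policy. Summing over them has the same exponent as taking the worst one, so chance behaves like an opponent. We call this opponent *nature*. The log-likelihoods serve as registers in a game between nature and the controller.

### A. Transfer games

**Definition 3** (Transfer game)**.** A transfer game is played on a finite directed graph with a start node. A position consists of a node and a vector $z\in\mathbb R^3_{\ge0}\setminus\{0\}$. There are three kinds of nodes.

1. At a *controller node* or a *nature node*, that player selects a successor, and $z$ is unchanged.
2. A *transfer node* $(i\to j,\rho)$, with $i\ne j$ and rational $\rho\in(0,1)$, has one successor. It replaces $z$ by $z-z_i(e_i-\rho e_j)$.
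3. A *terminal* carries a finite nonempty set $\Gamma\subset\Delta_3$ of rational vectors. The play ends there, and nature wins if and only if $z\notin\operatorname{cone}\Gamma$.

The controller wins all other plays, including the infinite ones.

Branching is finite, so either the controller has a winning strategy or nature can force a win within a bounded number of moves. We always start from

$$z(u)=\frac{(u,1,0)}{u+1},\qquad u>0,$$

and we call $z_1/z_2$ the *ratio*. Our games are assembled from the following parts.

**Blocks.** For $m\in\{\frac13,\frac12,1,2,3\}$, the block $[m]$ is the sequence of transfers

$$(1\to3,\tfrac m4),\quad(3\to1,\tfrac12),\quad(2\to3,\tfrac14),\quad(3\to2,\tfrac12).$$

It maps $(z_1,z_2,0)$ to $(mz_1,z_2,0)/8$. Thus it multiplies the ratio by $m$, and it multiplies $\sigma(z)$ by at most $3/8$.

**Verifiers.** For nonempty $J\subseteq\{2,3\}$, the game $V_J$ starts at a nature node. Nature moves either to a controller node or to the terminal $\{e_1,(e_1+e_2)/2\}$, which tests that the ratio is at least 1. The controller either moves to the terminal $\{(e_1+e_2)/2\}$, which tests that the ratio equals 1, or picks $p\in J$ and returns to the start through $[1/p]$.

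**Machines.** Let $U$ be a deterministic two-counter machine whose counters are named 2 and 3. The game $G(U)$ has one part for each instruction.

- An increment of counter $p$ is the block $[p]$, followed by the next instruction.
- An instruction that tests counter $p$, and decrements it if it is positive, starts at a controller node. The controller claims "zero" and passes through $[1]$, or claims "positive" and passes through $[1/p]$. Nature then either continues to the corresponding instruction or challenges. A challenge leads to $V_{\{2,3\}\setminus\{p\}}$ after "zero", and to $V_{\{2,3\}}$ after "positive".
- The halting instruction is the terminal $\{e_3\}$.

**Lemma 2** (Simulation of counter machines)**.**

1. *The controller wins $V_J$ from $z(u)$ if and only if $u$ is a product of nonnegative powers of elements of $J$.*
2. *For nonnegative integers $n_2,n_3$, the controller wins $G(U)$ from $z(2^{n_2}3^{n_3})$ if and only if $U$ does not halt from the counter values $(n_2,n_3)$.*

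*Proof.* If $u$ is such a product, the controller divides it down to 1 and stops. Otherwise the ratio never equals 1, so stopping loses. After boundedly many divisions the ratio is below 1, and nature wins by testing it.

In $G(U)$, truthful claims keep the ratio equal to the encoding of the counters. By the first part, a claim survives a challenge exactly when it is true. Nature wins at the halting terminal because $z\ne0$ and $z_3=0$. The second part follows. ∎

From now on, $G$ denotes one of the games $G(U)$ or $V_J$.

### B. From transfer games to arenas

An *arena* has finitely many states and an initial state. Each state has a finite nonempty set of actions. Each action has a nonempty set of successors and a vector attached to it. The controller picks the actions and nature picks the successors. Strategies of the controller are deterministic. An arena is *thin* if one polynomial in $t$ bounds, for every strategy, the number of compatible plays of length $t$.

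**Definition 4** (Register arena)**.** The states of $R(G)$ are the nodes of $G$ and three new terminals $Z_i$, with $\Gamma=\{e_j:j\ne i\}$. The initial state is the start node. The vector of an action is called its *drift*.

1. A controller node has one action for each successor. A nature node has one action leading to all its successors. These actions have drift $-e_3$.
2. A transfer node $(i\to j,\rho)$ has a self-loop *stay*, with drift $(\rho e_j-e_i)/(1-\rho)$. It also has an action *leave*, with drift $-e_3$, whose successors are the next node and $Z_i$.
3. A terminal has a self-loop with drift $-g$ for each $g\in\Gamma$.

Every drift $d$ has $\sigma(d)=-1$. Given $u$ and an integer $L\ge1$, the *registers* after $t$ actions are

$$r(t)=Lz(u)+d_1+\dots+d_t,\qquad\text{so that}\qquad\sigma(r(t))=L-t.$$

The arena is thin. Under a fixed strategy, a play of given length is determined by when, if ever, nature challenges, and when, if ever, it diverts the play to a terminal.

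Whether the registers can be kept nonnegative from a given integer vector is a decidable energy game [18]. The next lemma shows that their behavior as $L\to\infty$ encodes the transfer game.

**Lemma 3** (Logarithmic or linear deficit)**.**

1. *If the controller wins $G$ from $z(u)$, then for every $L$ it has a strategy in $R(G)$ ensuring $\min_jr_j(t)\ge-C\log(2L)$ for all $t\le L$.*
2. *Otherwise there is $\varepsilon>0$ such that, for all large $L$ and every strategy, some compatible play has a time $t$ with*

$$\min_jr_j(t)<-\varepsilon L,\qquad L-t\ge7\varepsilon L,\qquad\|r(t')\|\le2(L-t')\ \text{ for all }t'\le t.$$

*Proof.* See Appendix A. ∎

### C. From arenas to MMDPs

Consider an arena whose actions have *weights* $w(s,a)\in\mathbb R^N$, where $N\in\{3,4\}$. Delete its unreachable states. Let the integer $W$ bound all $|w_i(s,a)|$, and let $K$ bound the number of successors of an action. Fix an integer $\theta\ge2$ such that

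$$\lambda=2^{-\theta}\quad\text{satisfies}\quad K\lambda3^W\le\tfrac12 .$$

The construction has two further parameters, a base $b\in[2,3]$ and a rational $\beta\in(0,\frac14]$.

Add five *sampling states* $o_0,\dots,o_4$. Put

$$\eta=\frac\beta4,\qquad\omega=\frac{\eta+\eta^3+2\eta^4}{1+3\eta^4}<\beta,\qquad\mu=\frac{\beta-\omega}{1-\omega},$$

and define distributions $\nu_1,\dots,\nu_N$ on these states by

$$\nu_i(o_0)=\mu,\qquad\nu_i(o_i)=\frac{1-\mu}{1+3\eta^4},\qquad\nu_i(o_j)=\eta^4\nu_i(o_i)\quad(j\ne0,i).$$

For $i\ne j$, direct calculation and then the Cauchy–Schwarz inequality give

$$\sum_o\nu_i(o)^{3/4}\nu_j(o)^{1/4}=\mu+(1-\mu)\omega=\beta,\qquad\sum_o\sqrt{\nu_i(o)\nu_j(o)}\le\beta.\tag{2}$$

The MDP $M_i$ starts at the initial state of the arena. An arena action $(s,a)$ leads to each of its successors with probability $\lambda b^{-w_i(s,a)}$. The remaining probability, which is at least $1/2$, is spread over the sampling states in proportion to $\nu_i$.

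Each sampling state has two actions. The action *sample* draws the next state from $\nu_i$. The action *restart* moves to the initial state with probability $1/2$ and otherwise draws from $\nu_i$.

A play $h$ of the arena, of length $t$ and total weight $x(h)$, is then a history with

$$p_i(h)=\lambda^tb^{-x_i(h)}.\tag{3}$$

A deterministic policy restricts to a strategy in the arena. Conversely, we extend a strategy to a policy by always choosing *sample* at the sampling states.

**Lemma 4** (Properties of the construction)**.** *The resulting MMDP is benign, and its transition structure depends neither on the weights nor on $b$. If the weights are rational with common denominator $\kappa$, then the choice $b=(1+1/\kappa)^\kappa$ makes all probabilities rational.*

*Proof.* Each $\nu_i$ has full support, so the supports depend only on the graph of the arena. Every state can reach the sampling states, and from there the initial state. In the third condition of Definition 1, arena successors contribute at most $1/2$, and sampling states contribute at most $\beta\le1/4$. Finally, $b^{-w}=(1+1/\kappa)^{-\kappa w}$ is rational when $\kappa w$ is an integer. ∎

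### D. Three MDPs and a known horizon

Define a linear map $\Phi$ by $(\Phi r)_i=\sigma(r)-2r_i$. Throughout, $(j,k,l)$ is a cyclic permutation of $(1,2,3)$, so that $(\Phi r)_k+(\Phi r)_l=2r_j$. With $z=z(u)$, modify $R(G)$ as follows.

- An action of drift $d$ receives weight $\Phi(d+z)$ and three new successors $c_1^+,c_2^+,c_3^+$.
- The state $c_j^+$ has one action, with weight $\Phi z+2(e_j+e_k-e_l)$ and successors $c_j^+$ and $c_j^-$.
- The state $c_j^-$ has one self-loop, with weight $\Phi z+2(e_j-e_k+e_l)$.

The new states let nature freeze register $j$ and then equalize the likelihoods of $M_k$ and $M_l$. Nature gains only the choice of one index and two times, so the arena remains thin.

Let $\mathcal M_3(G,u,b)$ be the MMDP obtained with $\beta=\lambda3^{-W}$. Since $z\in\Delta_3$, we choose $W$ and $\theta$ depending only on $G$.

**Theorem 1** (Exponents of three MDPs)**.** *If the controller wins $G$ from $z(u)$, then $\mathcal M_3(G,u,b)$ has $E_{\rm BC}=E_{\rm fix}=\theta$. Otherwise, $E_{\rm BC}\le E_{\rm fix}<\theta$.*

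*Proof.* See Appendix B. ∎

### E. Four MDPs and a single policy

When no horizon is given, nature chooses $L$, and a fourth likelihood records the remaining time. Modify $R(G)$ as follows, with weights in $\mathbb R^3\times\mathbb R$.

- A new initial state *load* has one action, of weight $(z(u)+\mathbf 1,-3)$. Its successors are *load* and the start node of $G$.
- An action of $R(G)$ with drift $d$ receives weight $(d-\mathbf 1,3)$.
- Every state of $R(G)$ receives an action *quit*, which leads to a new state with a single self-loop. Both *quit* and this loop have weight $(-3,1,1,1)$.

This arena is also thin. Let $\mathcal M_4(G,u,b)$ be the MMDP obtained with $\beta=\lambda$, where $\theta$ again depends only on $G$.

**Theorem 2** (Exponent of four MDPs)**.** *If the controller wins $G$ from $z(u)$, then $\mathcal M_4(G,u,b)$ has $E_{\rm any}=\theta$, and a deterministic policy attains this value. Otherwise, $E_{\rm any}<\theta$.*

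*Proof.* See Appendix C. ∎

### F. Undecidability

We use Minsky's theorem [16, Ch. 14] in the following form. For every recursively enumerable set $H$, there is a two-counter machine $U_H$ that halts from $(2^n,0)$ if and only if $n\in H$. Write $u_n=2^{2^n}$.

**Theorem 3** (Undecidability of optimal rates)**.** *For each of the following questions, there are a transition structure and an integer $\theta$ such that the question is undecidable for benign MMDPs with this structure and rational probabilities.*

1. *Given three MDPs, is $E_{\rm fix}\ge\theta$?*
2. *Given three MDPs, is $E_{\rm BC}\ge\theta$?*
3. *Given four MDPs, is $E_{\rm any}\ge\theta$?*

*Proof.* Fix an undecidable recursively enumerable set $H$, and let $G=G(U_H)$. Given $n$, compute $\mathcal M_3(G,u_n,b)$ or $\mathcal M_4(G,u_n,b)$, with $b$ as in Lemma 4. The structure and $\theta$ do not depend on $n$. By Lemma 2 and Theorems 1 and 2, the answer is yes exactly when $n\notin H$. ∎

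A policy might conceivably be synthesized without determining its rate. The next theorem excludes this as well.

**Theorem 4** (Impossibility of rate-optimal synthesis)**.** *Consider benign MMDPs with four MDPs and rational probabilities that admit a rate-optimal policy. No algorithm outputs, for every such MMDP, an action that some rate-optimal policy takes with positive probability at time 0.*

*Proof.* There are disjoint recursively enumerable sets $H_0,H_1$ such that no decidable set contains one of them and is disjoint from the other [20]. Given $n$, build the arenas of Section IV-E for $G(U_{H_0})$ and $G(U_{H_1})$, with $u=u_n$. Add an initial state with two actions $a_0,a_1$ of weight zero, leading to the respective *load* states. Apply Section IV-C with $\beta=\lambda$ and with $b$ as in Lemma 4.

The argument of Appendix C applies to each branch, with all lengths increased by one. No policy has exponent above $\theta$. If $n\notin H_k$, some policy starting with $a_k$ attains $\theta$. Since the two sets are disjoint, a rate-optimal policy always exists.

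If $n\in H_k$, every policy starting with $a_k$ has exponent below $\theta$. The same holds for a policy that starts with $a_k$ with positive probability, because its error is at least that probability times the conditional error. An algorithm as in the statement would thus halt for every $n$, return $a_1$ on $H_0$, and return $a_0$ on $H_1$. This would separate the two sets. ∎

**Remark 1** (Number of candidates)**.** By Lemma 1 and Theorem 3, the threshold problem for $E_{\rm BC}$ on benign MMDPs is decidable for two candidates and undecidable for three.

**Remark 2** (Known horizons)**.** For each given $T$, a policy minimizing $P_{\rm err}(T,\pi)$ can be found by finite search. Theorem 4 is specific to policies that must serve all horizons.

## V. Examples Without a Finite-Letter Formula

**Definition 5** (Finite-letter formula)**.** Fix a transition structure and $N$. A function of the transition probabilities has a *finite-letter formula* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

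This covers every finite expression built from arithmetic, logarithms, powers, case distinctions, and nested suprema and infima over finite-dimensional sets described in the same way. In particular, it covers spectral radii, Chernoff information, and min–max expressions in relative entropies with auxiliary variables of bounded cardinality. The formula may depend arbitrarily on the structure.

**Example 1** (Powers of two)**.** Take $G=V_{\{2\}}$. The arena $R(G)$ has two choice nodes, four transfer nodes and five terminals. Hence $\mathcal M_3(G,u,2)$ has $11+6+5=22$ states, with at most two actions at each, and $\mathcal M_4(G,u,2)$ has $11+2+5=18$ states. By Lemma 2 and Theorems 1 and 2,

$$E(u)=\theta\ \text{ if }u\in\{1,2,4,8,\dots\},\qquad E(u)<\theta\ \text{ for all other }u>0.\tag{4}$$

Here $E$ is $E_{\rm fix}$ or $E_{\rm BC}$ for the first family and $E_{\rm any}$ for the second, and $\theta$ is the threshold of the respective family.

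**Theorem 5** (No finite-letter formula)**.** *On benign MMDPs with three MDPs and the 22-state structure of Example 1, neither $E_{\rm fix}$ nor $E_{\rm BC}$ has a finite-letter formula. The same holds for $E_{\rm any}$ with four MDPs and the 18-state structure.*

*Proof.* By Wilkie's theorem [21], every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. The transition probabilities in Example 1 are definable functions of $u$. A finite-letter formula would therefore make $\{u>0:E(u)=\theta\}$ definable. By (4), this set is infinite and discrete. ∎

## VI. Conclusion

The exponential convergence established in [1] cannot be sharpened to an exact, effective description of the best rate for general MMDPs. The obstruction appears with three candidates when the horizon is known, and with four when one policy must serve all horizons. It persists when APD itself is trivial.

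Our lower bounds concern exact rates and do not rule out approximation. They do not cover $E_{\rm fix}$ for two MDPs or $E_{\rm any}$ for fewer than four. The construction also relies on transitions that are impossible in all candidates, so it does not settle the memoryless problem of [6].

## Appendix

### A. Proof of Lemma 3

*1) The controller wins $G$.* Alongside the play in $R(G)$, the controller follows a winning strategy in $G$ from $Lz(u)$. Let $\zeta$ be the current vector in that game.

At a transfer node $(i\to j,\rho)$, the controller stays $\lfloor(1-\rho)\zeta_i\rfloor$ times and then leaves. At a terminal, $\zeta$ lies in $\operatorname{cone}\Gamma$. For terminals of $G$ this holds because the strategy is winning, and for $Z_i$ it holds because the transfer has just emptied coordinate $i$. The controller writes $\zeta=\sum_g\alpha_gg$ with $\alpha_g\ge0$, and uses the loop $-g$ exactly $\lfloor\alpha_g\rfloor$ times.

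Without rounding, and without the steps between nodes, the registers would follow a path in $\mathbb R^3_{\ge0}$. Each node adds $O(1)$ to the deviation from this path. The deviations merely add up, since all durations are computed from $\zeta$.

At most three nodes separate consecutive blocks, and each block multiplies $\sigma(\zeta)$ by at most $3/8$. Thus, within $O(\log 2L)$ nodes, either $\sigma(\zeta)\le1$ or the loops at a terminal have been completed. Until then, all registers are at least $-O(\log2L)$. At that moment $\|r(t)\|=O(\log2L)$, so only $L-t=\sigma(r(t))=O(\log2L)$ steps remain. These can be played arbitrarily.

*2) Nature wins $G$.* Call $r$ an *$\varepsilon$-deficit* if $\min_jr_j<-\varepsilon L$ and $\sigma(r)\ge7\varepsilon L$. This property is preserved when $\varepsilon$ decreases. A vector with positive sum has at most two negative coordinates, so for $a\ge0$,

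$$\sigma(r)>0,\ \ \min_jr_j\ge-a\quad\Longrightarrow\quad\|r\|\le\sigma(r)+4a.\tag{5}$$

*Terminal claim.* Let $\varepsilon L\ge1$. If a play enters a terminal with $\sigma(r)\ge7\varepsilon L$ and $\operatorname{dist}(r,\operatorname{cone}\Gamma)\ge12\varepsilon L$, then it reaches an $\varepsilon$-deficit.

Indeed, every later vector $r'$ has $r-r'\in\operatorname{cone}\Gamma$, and so $\|r'\|\ge12\varepsilon L$. The last such vector with $\sigma(r')\ge7\varepsilon L$ has $\sigma(r')<8\varepsilon L$. By (5), one of its coordinates is below $-\varepsilon L$.

*Main claim.* If nature wins from a position $(v,z)$, then there is $\varepsilon>0$ with the following property. For all large $L$, nature can force an $\varepsilon$-deficit from the state $v$ and any $r$ with $\|r-Lz\|\le\varepsilon L$.

We use induction on the number of moves within which nature wins.

If $v$ is a terminal, take $\varepsilon=\operatorname{dist}(z,\operatorname{cone}\Gamma)/13$. This distance is positive and at most $\sigma(z)$, so the terminal claim applies.

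If $v$ is a controller node or a nature node, the next step changes $r$ by a vector of norm 1. At a controller node, take half the smallest constant of the successors. At a nature node, take half the constant of the successor that nature selects.

Now let $v$ be a transfer node $(i\to j,\rho)$, and write $\Lambda r=r-r_i(e_i-\rho e_j)$. Let $z'=\Lambda z$, and let $\varepsilon'$ be the constant for the next position. Set

$$\gamma=\min\{\varepsilon',\sigma(z')\}/11,\qquad\varepsilon=\gamma/13.$$

The linear map $\Lambda$ does not increase the $\ell_1$ norm, and it annihilates the drift of *stay*. Therefore, while the play remains at $v$,

$$\|\Lambda r-Lz'\|\le\varepsilon L,\qquad\|r-Lz'\|\le\varepsilon L+2|r_i|.$$

Initially $r_i\ge-\varepsilon L$, and each *stay* decreases $r_i$ by the same positive constant. For large $L$, one of three cases occurs.

- The coordinate $r_i$ falls below $-\gamma L$ before the controller leaves. At the first such time $\|r-Lz'\|\le4\gamma L$, so $\sigma(r)\ge7\gamma L$. This is a $\gamma$-deficit.
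- The controller leaves with $|r_i|\le\gamma L$. After this step $\|r-Lz'\|\le4\gamma L\le\varepsilon'L$. Nature moves to the next node, and the induction hypothesis applies.
- The controller leaves with $r_i>\gamma L$. Before this step $\sigma(r)\ge\sigma(\Lambda r)\ge10\gamma L$. After it, $r_i\ge12\varepsilon L$ and $\sigma(r)\ge7\varepsilon L$. Nature moves to $Z_i$, and the terminal claim applies.

This proves the main claim. Apply it at the initial position, and let $t$ be the first time at which a coordinate is below $-\varepsilon L$. Since $\sigma(r)$ decreases, $L-t\ge7\varepsilon L$. Up to time $t$, all coordinates are at least $-\varepsilon L-O(1)$. For large $L$ and $t'\le t$, (5) then gives

$$\|r(t')\|\le L-t'+4\varepsilon L+O(1)\le2(L-t').\qquad∎$$

### B. Proof of Theorem 1

Take $L=T$. A play of length $T$ consists of $t$ actions of $R(G)$, then $n_+$ actions at some $c_j^+$, and then $n_-$ actions at $c_j^-$. Here $n_++n_-=\tau:=T-t$, and $\tau=0$ is allowed. The total weight is

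$$x=\Phi r(t)+2\tau e_j+2(n_+-n_-)(e_k-e_l).$$

Writing $r=r(t)$, we obtain

$$\frac{x_k+x_l}2=r_j,\qquad\frac{x_j+x_k}2=r_l+2n_+,\qquad\frac{x_j+x_l}2=r_k+2n_-,\tag{6}$$

$$x_k-x_l=2(r_l-r_k)+4(n_+-n_-).\tag{7}$$

*1) Lower bounds on the error.* Fix a deterministic policy, an index $j$, and a compatible play of $R(G)$ of length $1\le t<T$ with $\|r(t)\|\le2\tau$. Replace the last state of the play by $c_j^+$. This does not change $r(t)$.

As $n_+$ runs through $1,\dots,\tau$, the last term of (7) runs from $8-4\tau$ to $4\tau$ in steps of 8. The first term has absolute value at most $4\tau$. Some choice of $n_+$ therefore gives $|x_k-x_l|\le8$, and then $x_k,x_l\le r_j+4$ by (6). From (1) and (3),

$$P_{\rm err}(T,\pi)\ge\tfrac13\lambda^Tb^{-r_j(t)-4}.\tag{8}$$

For large $T$ we may always take $t=1$ and $j=3$. Since $r_3(1)=O(1)$, this gives $E_{\rm fix}\le\theta$.

If nature wins $G$, take instead the play and the coordinate given by Lemma 3. Then (8) is at least $\frac13\lambda^T2^{\varepsilon T-4}$ for all large $T$, so $E_{\rm fix}\le\theta-\varepsilon$.

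*2) Upper bound on the BC.* Suppose that the controller wins $G$, and use the strategy of Lemma 3. By (6), every compatible play of length $T$ has all three pairwise averages of $x$ at least $-C\log2T$. Any compatible play $h$ of length $t\le T$ extends to one of length $T$. Hence, for $i\neq i'$,

$$\tfrac12\big(x_i(h)+x_{i'}(h)\big)\ge-C\log2T-W(T-t).$$

Under the associated policy $\pi$, each history of length $T$ is such a play $h$ followed by $T-t$ sampling states. By (2) and (3), the histories with a given $h$ contribute at most

$$\lambda^t\,b^{\,C\log2T+W(T-t)}\,\beta^{T-t}\le\lambda^T3^{C\log2T}$$

to the BC of any pair, because $\beta=\lambda3^{-W}$. The arena is thin, so $B(T,\pi)\le(2T)^{O(1)}\lambda^T$. Therefore $\theta\le E_{\rm BC}\le E_{\rm fix}\le\theta$. ∎

### C. Proof of Theorem 2

For $x\in\mathbb R^4$, define

$$\varphi(x)=\tfrac14\min_{i<j}\max\{3x_i+x_j,\ x_i+3x_j\}.$$

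This function is 1-Lipschitz in the maximum norm. It measures the contribution of a play to errors at later times.

**Lemma 5** (Errors caused by a play)**.** *Apply Section IV-C to a thin arena with $N=4$ and $\beta=\lambda$.*

1. *Suppose that a strategy ensures $\varphi(x(h))\ge-C\log(t+2)$ for every compatible play $h$ of every length $t$. Then its associated policy satisfies $P_{\rm err}(T,\pi)\le(T+2)^{O(1)}\lambda^T$.*
2. *There are $c>0$ and an integer $C'$ such that, for every deterministic policy $\pi$ and every compatible play $h$ of length $t\ge1$,*

$$\sum_{T=t}^{C't}\lambda^{-T}P_{\rm err}(T,\pi)\ge c\,t^{-5}\,b^{-\varphi(x(h))}.$$

*Proof.* For the first part, fix a pair of models and a compatible play $h$ of length $t\le T$. Order the pair as $(i,j)$ so that $(3x_i+x_j)/4\ge\varphi(x(h))$. Sum the inequality $\min\{p_i,p_j\}\le p_i^{3/4}p_j^{1/4}$ over the continuations of $h$ by $T-t$ sampling states. By (2) and (3), the result is at most $\lambda^Tb^{-\varphi(x(h))}$. Thinness and (1) give the claim.

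For the second part, write $x=x(h)$, and choose $i\ne j$ with $x_i\ge x_j$ and $\varphi(x)=(3x_i+x_j)/4$. Let $\mathbf o$ be a sequence of $n\ge1$ sampling states, and let $\nu_i(\mathbf o)$ denote its product probability.

Extend $h$ to a history $h_{\mathbf o}$ compatible with $\pi$ as follows. Whenever $\pi$ plays *restart*, move to the initial state. After any other action, move to the next state of $\mathbf o$. Stop when $\mathbf o$ is exhausted. If $k$ restarts occur, then $k\le n$ and $h_{\mathbf o}$ has length $t+n+k$.

A restart reaches the initial state with probability $1/2$, and an arena action leaves the arena with probability at least $1/2$. Since $\lambda\le1/4$,

$$p_i(h_{\mathbf o})\ge\tfrac12\,4^{-k}p_i(h)\nu_i(\mathbf o)\ge\tfrac12\lambda^kp_i(h)\nu_i(\mathbf o),$$

and likewise for $j$. Distinct sequences give distinct histories, so (1) yields

$$\sum_{T=t}^{t+2n}\lambda^{-T}P_{\rm err}(T,\pi)\ge\tfrac18\lambda^{-n}\sum_{\mathbf o}\min\{b^{-x_i}\nu_i(\mathbf o),\ b^{-x_j}\nu_j(\mathbf o)\}.\tag{9}$$

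By (2), $q=\nu_i^{3/4}\nu_j^{1/4}/\lambda$ is a probability distribution, and its entries are rational. Moreover,

$$D:=\sum_oq(o)\log\frac{\nu_i(o)}{\nu_j(o)}=4\big(q(o_i)-q(o_j)\big)\log\frac1\eta>0.$$

Choose $n$ to be a positive multiple of the common denominator of $q$, with $nD=(x_i-x_j)\log b+O(1)$. Then $n=O(t)$.

If $\mathbf o$ has empirical distribution $q$, the two entries of the minimum in (9) are within a constant factor of each other. The minimum is then at least a constant times their weighted geometric mean,

$$\big(b^{-x_i}\nu_i(\mathbf o)\big)^{3/4}\big(b^{-x_j}\nu_j(\mathbf o)\big)^{1/4}=b^{-\varphi(x)}\lambda^nq(\mathbf o).$$

The sequences with empirical distribution $q$ have total $q$-probability at least $(n+1)^{-5}$ [22, Theorem 11.1.4]. Substituting into (9) proves the claim. ∎

*Proof of Theorem 2.* After $L$ actions at *load* and $t$ actions of $R(G)$, the total weight is

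$$x=\big(r(t)+\tau\mathbf 1,\ -3\tau\big),\qquad\tau=L-t.\tag{10}$$

In particular, $3x_j+x_4=3r_j(t)$ for $j\le3$.

*1) In all cases, $E_{\rm any}\le\theta$.* At $t=0$ we have $x_3=L$ and $x_4=-3L$, so $\varphi(x)\le0$. Lemma 5 gives

$$\sum_{T=L}^{C'L}\lambda^{-T}P_{\rm err}(T,\pi)\ge cL^{-5}$$

for every $L$ and every deterministic policy, and hence for every policy. No policy therefore has exponent above $\theta$.

*2) The controller wins $G$.* The controller observes $L$, follows the strategy of Lemma 3 for $L$ steps, and then quits. By (10), $\varphi(x)\ge0$ during loading, and $\varphi(x)\ge-C\log2L$ for $0\le t\le L$.

At $t=L$ we have $\sigma(r)=0$, so $\|x\|=O(\log2L)$. Every later total weight is within $O(\log 2L)$ of a nonnegative multiple of $(-3,1,1,1)$, where $\varphi$ vanishes. Since $L$ is at most the length of the play, the first part of Lemma 5 applies. This policy attains $\theta$.

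*3) Nature wins $G$.* Fix a deterministic policy and a large $L$, and let loading last $L$ steps. Consider the strategy in $R(G)$ that copies the policy until it quits and is arbitrary afterwards. Take the play and the time $t$ given by Lemma 3. There are two cases.

- The policy does not quit during these $t$ actions. Some $j\le3$ has $r_j(t)<-\varepsilon L$. Also $x_j-x_4=r_j(t)+4\tau\ge0$, because $\|r(t)\|\le2\tau$. Hence $\varphi(x)\le\frac34r_j(t)<-\frac34\varepsilon L$.
- The policy quits after $t'<t$ actions. Put $\tau'=L-t'\ge7\varepsilon L$, so that $r_1(t')\le2\tau'$. After $2\tau'$ further steps, $x_1=r_1(t')-5\tau'\le-3\tau'$ and $x_4=-\tau'$. Hence $\varphi(x)\le-7\varepsilon L$.

In both cases we have a compatible play of length between $L$ and $3L$ with $\varphi(x)\le-\frac34\varepsilon L$. Lemma 5 gives

$$\sum_{T=L}^{3C'L}\lambda^{-T}P_{\rm err}(T,\pi)\ge c\,(3L)^{-5}\,2^{3\varepsilon L/4}.$$

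By linearity, this also holds for randomized policies. Thus, for every policy and every large $L$, some $T\in[L,3C'L]$ satisfies

$$-\tfrac1T\log P_{\rm err}(T,\pi)\le\theta-\frac{\varepsilon}{4C'}+O\!\Big(\frac{\log L}{L}\Big).$$

It follows that $E_{\rm any}\le\theta-\varepsilon/(4C')<\theta$. ∎
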